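# The Distance from a Transelliptical Distribution to the Nonparanormal Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a universal constant, how well a transelliptical distribution can be approximated by nonparanormal distributions. In every dimension $d\ge3$ and for every nonsingular latent correlation matrix, the Hellinger distance to the nonparanormal family is comparable to a one-dimensional quantity: the Hellinger distance from the generating variable to the nearest multiple of $\chi_d$. No moment, smoothness or eigenvalue bounds are needed. For $d\ge3$ this has two consequences: (i) a distribution within Hellinger distance $\epsilon$ of both the elliptical and the nonparanormal families is within $C\epsilon$ of a Gaussian; (ii) a nonsingular $t$ copula with $\nu$ degrees of freedom is at distance of order $\min(1,d/\nu)$ from the nonparanormal family. Two examples mark the limits of such results. Statement (i) fails when distributions are compared on convex sets. On every connected graph, a transelliptical distribution can be arbitrarily close to a Markov random field while staying a fixed distance from all nonparanormal distributions.

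**Keywords:** Transelliptical family; Nonparanormal family; Undirected graphical models; Model misspecification; Stability of characterizations; Hellinger distance.

## 1 Introduction

We study an approximation problem behind semiparametric graphical modeling: given a random vector $\boldsymbol X=(X_1,\dots,X_d)^T$ with an elliptical copula, how close can a distribution with a Gaussian copula come to the law of $\boldsymbol X$? The answer measures what is gained by passing from the nonparanormal model (Liu et al., 2009) to the transelliptical model (Liu, Han and Zhang, 2013).

Liu, Han and Zhang (2013) separate these models by two exact statements. Their Theorem 3.11, drawn as a Venn diagram, says that a distribution of rank at least two which is both elliptical and nonparanormal is Gaussian. Their Theorem 3.10 says that the missing edges of a transelliptical graph express conditional independence only in the nonparanormal case. Related exact results appear in Kelker (1970), Baba et al. (2004) and Rossell and Zwiernik (2021). Derumigny and Fermanian (2022) study when an elliptical copula determines its generator. Exact statements leave the approximation problem open. A nonparanormal competitor has $d$ arbitrary monotone functions and a correlation matrix at its disposal, and it might use them to imitate a non-Gaussian generator very closely.

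Quantitative results are available when the competitor has independent components. The question is then the stability of Maxwell's theorem, that a spherical product measure is Gaussian. Christ (2015) proves an $L^2$ stability theorem for nearly radial product functions in each fixed dimension. Mahvari and Kramer (2022) treat the related Kac–Bernstein theorem through characteristic functions. Bounds free of dimension and moment conditions were recently obtained in the language of bosonic Gaussianity testing (Briët et al., 2026; Iyer et al., 2026; Yaghubi Rad et al., 2026), following Girardi et al. (2025). These results all start from a tensor product, and a correlated Gaussian copula does not provide one.

In this paper we solve the problem, up to a constant, for arbitrary nonsingular correlations. Let $Q$ be transelliptical in dimension $d\ge3$, with generating variable $\xi$, and let $H$ be the Hellinger distance. We prove that

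$$c\,\inf_{\sigma>0}H(\xi,\sigma\chi_d)\;\le\;\inf_{P\ \text{nonparanormal}}H(Q,P)\;\le\;\inf_{\sigma>0}H(\xi,\sigma\chi_d)$$

for a universal $c>0$. The upper bound comes from replacing $\xi$ by $\sigma\chi_d$. The lower bound says that refitting all the marginals and all the correlations improves on this by at most a constant factor. It gives Theorem 3.11 of Liu, Han and Zhang (2013) a quantitative form of optimal order. We then show by examples that this form fails for the distance defined by convex sets, and that their Theorem 3.10 has no such form on any connected graph.

Section 2 collects definitions and known tools. Section 3 states the main theorem, its consequences and the lemmas behind it. Section 4 gives the two examples, and Section 5 discusses what remains open. The proofs are in the appendix.

## 2 Background

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\mathcal L(\cdot)$ for the law of a random vector, $|\cdot|$ for the Euclidean norm, and $\boldsymbol x_{<j}=(x_1,\dots,x_{j-1})^T$. The letters $c$ and $C$ denote positive universal constants that may change from line to line. The set of positive definite correlation matrices is $\mathcal R_d^+$.

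The Hellinger distance is defined by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance to a family is the infimum over its members. We use the following standard facts.

- Measurable maps do not increase $H$, and $|P(A)-Q(A)|\le H(P,Q)\le\sqrt2$.
- $H^2$ is jointly convex. For two joint laws with the same first marginal, it is the average of $H^2$ between the conditional laws.
- If $r^2$ is the density of the absolutely continuous part of $P$ with respect to $Q$, then
$$\mathbb E_Q(r-1)^2\le 2-2\mathbb E_Qr=H^2(P,Q).\tag{2.1}$$

### 2.1 Distribution Families

**Definition 2.1.** Let $d\ge2$. Let $\boldsymbol U$ be uniform on the unit sphere of $\mathbb R^d$ and independent of a random variable $\xi>0$.

1. For invertible $\mathbf A$ with $\mathbf A\mathbf A^T=\boldsymbol\Sigma$, the law of $\boldsymbol\mu+\xi\mathbf A\boldsymbol U$ is *elliptical* and is denoted by $EC_d(\boldsymbol\mu,\boldsymbol\Sigma,\xi)$. The vector $\xi\boldsymbol U$ is called *spherical*.
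2. A law is *transelliptical with parameters* $(\boldsymbol\Sigma,\xi)$, where $\boldsymbol\Sigma\in\mathcal R_d^+$, if it has continuous marginals and the copula of $EC_d(\mathbf 0,\boldsymbol\Sigma,\xi)$.
3. A law is *nonparanormal* if it is the law of $(g_1(Y_1),\dots,g_d(Y_d))^T$, where the $g_j:\mathbb R\to\mathbb R$ are strictly increasing and $\boldsymbol Y\sim N_d(\mathbf 0,\boldsymbol\Sigma')$ with $\boldsymbol\Sigma'\in\mathcal R_d^+$.

We denote the elliptical, nonparanormal and nonsingular Gaussian families by $\mathsf{EC}_d$, $\mathsf{NPN}_d$ and $\mathsf N_d$. Item 2 covers every law $TE_d(\boldsymbol\Sigma,\xi;f_1,\dots,f_d)$ of Liu, Han and Zhang (2013) with nonsingular $\boldsymbol\Sigma$. No law is assumed to have a density.

**Lemma 2.2.** *If $Q$ has continuous marginals, then $H(Q,\mathsf{NPN}_d)$ depends only on the copula of $Q$.*

### 2.2 Two Known Tools

The first tool is a discrete form of the estimates for Hellinger processes (Jacod and Shiryaev, 2003; see also Jayram, 2009).

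**Lemma 2.3.** *Let $P,Q$ be laws on $\mathbb R^d$. Let $h_j(\boldsymbol x_{<j})$ be the squared Hellinger distance between any versions of their conditional laws of $x_j$ given $\boldsymbol x_{<j}$. Call events $A_1,\dots,A_d$ predictable if $A_j$ is determined by $\boldsymbol x_{<j}$.*

*(i) If $H(P,Q)\le\epsilon$, there are predictable events with $\sum_j\mathbb E_Q[h_j1_{A_j}]\le2\epsilon^2$ and $Q(\bigcup_jA_j^c)\le4\epsilon^2$. In particular, $\mathbb E_Qh_j\le10\epsilon^2$ for each $j$.*

*(ii) If predictable events satisfy $\sum_j\mathbb E_Q[h_j1_{A_j}]\le\eta$ and $Q(\bigcup_jA_j^c)\le\eta$, then $H^2(P,Q)\le13\eta$.*

The second tool is the stability of Maxwell's theorem. It belongs to the line of work of Christ (2015) and the bosonic papers cited above, and we do not claim it as new. We include a short proof of the form that we need.

**Lemma 2.4.** *Let $\boldsymbol T$ be spherical in $\mathbb R^d$ with $d\ge2$, and let $k=\lfloor d/2\rfloor$. For all laws $P'$ on $\mathbb R^{d-k}$ and $P''$ on $\mathbb R^k$,*
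$$\inf_{\sigma>0}H\big(\mathcal L(\boldsymbol T),N_d(\mathbf 0,\sigma^2\mathbf I_d)\big)\le C\,H\big(\mathcal L(\boldsymbol T),P'\otimes P''\big).$$

## 3 Distance to the Nonparanormal Family

### 3.1 Main Result

Define
$$\Delta_d(\xi):=\inf_{\sigma>0}H\big(\mathcal L(\xi),\mathcal L(\sigma\chi_d)\big)=\inf_{\sigma>0}H\big(EC_d(\boldsymbol\mu,\boldsymbol\Sigma,\xi),N_d(\boldsymbol\mu,\sigma^2\boldsymbol\Sigma)\big).\tag{3.1}$$
The two expressions agree because, after standardization, both laws have a uniform direction that is independent of the radius.

**Theorem 3.1.** *There is a universal constant $c>0$ such that, for every $d\ge3$, every $\boldsymbol\Sigma\in\mathcal R_d^+$ and every transelliptical law $Q$ with parameters $(\boldsymbol\Sigma,\xi)$,*
$$c\,\Delta_d(\xi)\le H(Q,\mathsf{NPN}_d)\le\Delta_d(\xi).$$

**Remark 3.2.** Any estimator of $Q$ with values in the nonparanormal family therefore has Hellinger loss at least $c\Delta_d(\xi)$, at every sample size. The theorem also has a testing interpretation. When $\Delta_d(\xi)>0$, an order of $\Delta_d(\xi)^{-2}$ observations is necessary and sufficient to test $Q$ against the hardest single nonparanormal law. This is the order that would be needed against the hardest $\sigma\chi_d$ if the latent radii were observed.

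### 3.2 Relationships between the Families

The first consequence is the quantitative form of the Venn diagram. Its left inequality shows that the order cannot be improved.

**Corollary 3.3.** *For every $d\ge3$ and every law $P$ on $\mathbb R^d$,*
$$\max\{H(P,\mathsf{EC}_d),H(P,\mathsf{NPN}_d)\}\le H(P,\mathsf N_d)\le C\max\{H(P,\mathsf{EC}_d),H(P,\mathsf{NPN}_d)\}.$$

The second consequence evaluates the distance for the $t$ copula.

**Corollary 3.4.** *Let $d\ge3$ and $\nu>0$. If $Q$ has continuous marginals and a $t$ copula with $\nu$ degrees of freedom and correlation matrix in $\mathcal R_d^+$, then*
$$c\min(1,d/\nu)\le H(Q,\mathsf{NPN}_d)\le C\min(1,d/\nu).$$

For $\nu=d$, every three-dimensional marginal is within $C/d$ of the nonparanormal family, while the joint law is at a constant distance. So Theorem 3.1 cannot be obtained by inspecting a bounded number of coordinates.

### 3.3 Structure of the Proof

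The argument for Theorem 3.11 in Liu, Han and Zhang (2013) compares conditional medians and reaches the equation $f(\rho x)=\rho f(x)$. That equation alone does not force linearity. For $0<\rho<1$ and small $\delta$, it has the increasing solution $x\{1+\delta\sin(2\pi\log|x|/\log\rho)\}$.

We compare entire conditional laws instead. Elliptical conditionals are symmetric, and nonparanormal conditionals are ordered by likelihood ratio. The next lemma combines these two properties.

**Lemma 3.5.** *Let $q,q'$ be laws on $\mathbb R$ that are symmetric about the same point. Let $p,p'$ be equivalent laws such that $dp'/dp$ has a monotone version $\mathbb R\to[0,\infty]$. Then*
$$H(q,q')\le5\{H(p,q)+H(p',q')\}.$$

For the next two lemmas, assume that
$$d\ge3,\quad \boldsymbol\Sigma\in\mathcal R_d^+,\quad Q=EC_d(\mathbf 0,\boldsymbol\Sigma,\xi),\quad P\in\mathsf{NPN}_d,\quad H(P,Q)\le\epsilon,\quad\epsilon>0.\tag{3.2}$$
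Put $\boldsymbol T=\xi\boldsymbol U$ and $S=(T_1^2+T_2^2)^{1/2}$.

**Lemma 3.6.** *Under (3.2), there are positive Borel functions $\sigma$ and $\bar\sigma$ such that any two of the random laws*
$$\mathcal L(T_2\mid T_1),\qquad\mathcal L(T_3\mid S),\qquad N(0,\sigma(T_1)^2),\qquad N(0,\bar\sigma(S)^2)$$
*have expected squared Hellinger distance at most $C\epsilon^2$.*

This conclusion still allows a mixture of Gaussians at widely separated scales. The next lemma excludes such mixtures, however close $\boldsymbol\Sigma$ is to singular.

**Lemma 3.7.** *There is a universal $K\ge2$ such that, under (3.2) and for all $r>0$,*
$$\min\{\mathbb P(S\le r),\mathbb P(S>Kr)\}\le K\{\mathbb P(r<S\le Kr)+\epsilon^2\}.$$

To prove Theorem 3.1, we use Lemma 3.5 to compare the conditional laws of $T_j$ at comparable values of $S$. Lemma 3.7 lets us chain these comparisons across scales at a constant cost. A reverse martingale controls the exceptional events for all $j$ together. It follows that $\boldsymbol T$ is within $C\epsilon$ of a product law, and Lemma 2.4 finishes the proof.

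## 4 Limits of Stability

### 4.1 Comparison on Convex Sets

Let $\rho_{\rm cvx}(P,Q)$ be the supremum of $|P(A)-Q(A)|$ over convex Borel sets $A$. Like $H$, this distance is affine invariant. In this distance, however, marginal transformations can imitate a heavy-tailed generator.

**Theorem 4.1.** *Fix $d\ge3$ and $\nu>0$. There are $P_n\in\mathsf{NPN}_d$ and multivariate $t_\nu$ laws $Q_n\in\mathsf{EC}_d$ such that*
$$\rho_{\rm cvx}(P_n,Q_n)\to0\qquad\text{and}\qquad\inf_n\rho_{\rm cvx}(Q_n,\mathsf N_d)>0.$$

Hence Corollary 3.3 has no analogue for $\rho_{\rm cvx}$, with any modulus of continuity, even in fixed dimension. The scale matrices in this example approach rank one.

### 4.2 Approximate Conditional Independence

Let $\mathcal R_d^+(G)$ consist of the $\boldsymbol\Sigma\in\mathcal R_d^+$ whose inverse vanishes at the missing edges of a graph $G$. In view of Theorem 3.10 of Liu, Han and Zhang (2013), one might expect a nearly Markov transelliptical law to be nearly nonparanormal. This is false on every connected graph.

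**Theorem 4.2.** *Let $G$ be a connected graph on $d\ge3$ vertices, let $\boldsymbol\Sigma\in\mathcal R_d^+(G)$, and let $\lambda\ge16$. Consider the elliptical law*
$$Q_\lambda=\tfrac12N_d(\mathbf 0,\boldsymbol\Sigma)+\tfrac12N_d(\mathbf 0,\lambda^4\boldsymbol\Sigma).$$
*There is a law $P_\lambda$ with the global Markov property for $G$ such that $H^2(Q_\lambda,P_\lambda)\le2d/\lambda$. On the other hand, $H(Q_\lambda,\mathsf{NPN}_d)\ge c$ for a universal $c>0$.*

## 5 Discussion

For $d\ge3$ and nonsingular latent correlations, we have shown three things: (i) the generating variable alone determines the order of the Hellinger distance from a transelliptical law to the nonparanormal family; (ii) the description of the Gaussians as the intersection of the elliptical and nonparanormal families is linearly stable in Hellinger distance, uniformly in the dimension, but is unstable on convex sets; (iii) the description of the nonparanormal laws through conditional independence is unstable on every connected graph.

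Three questions remain. Our proof uses three coordinates, so it does not cover $d=2$. Lemma 3.7 is proved by contradiction, so we obtain no numerical value for $c$. Finally, in total variation our results give Corollary 3.3 only with a square-root modulus, and we have not determined the optimal modulus there.

## A Proofs

### A.1 Proof of Lemma 2.2

Let $Q$ and $Q'$ have continuous marginals and the same copula. Matching quantiles gives a coordinatewise nondecreasing map, with values in $[-\infty,\infty]^d$, that sends $Q$ to $Q'$. It sends any $P\in\mathsf{NPN}_d$ to the law $\tilde P$ of a vector $(w_j(Y_j))_{j\le d}$ with nondecreasing $w_j$, and $H(\tilde P,Q')\le H(P,Q)$.

Cover $\pm\infty$, and the countably many values that $w_j$ takes on nondegenerate intervals, by an open set $O_j\subset[-\infty,\infty]$ whose mass under the $j$th marginal of $Q'$ is at most $\delta/d$. For each component $J$ of $O_j$, redefine $w_j$ on the interval $w_j^{-1}(J)$ to be strictly increasing with values in $J\cap\mathbb R$.

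The resulting law $P'$ is nonparanormal and agrees with $\tilde P$ on $\prod_jO_j^c$. By Cauchy–Schwarz, $H^2(P',Q')\le H^2(\tilde P,Q')+2\sqrt\delta$. Letting $\delta\to0$ gives $H(Q',\mathsf{NPN}_d)\le H(Q,\mathsf{NPN}_d)$. The reverse inequality follows by symmetry. □

### A.2 Proof of Lemma 2.3

All expectations are under $Q$. Let $r_j^2$ be the density of the absolutely continuous part of the $j$th conditional law of $P$ with respect to that of $Q$. Put $L_0=1$ and $L_j=r_1\cdots r_j$.

Given $\boldsymbol x_{<j}$, the variable $r_j$ has mean $1-h_j/2$ and second moment at most one. Also $H^2(P,Q)=2-2\mathbb EL_d$. Hence, for every stopping time $\tau\le d$,
$$\mathbb E(L_\tau-1)^2\le2-2\mathbb EL_\tau=\mathbb E\sum_{j\le\tau}L_{j-1}h_j\le H^2(P,Q).\tag{A.1}$$

(i) Take $A_j=\{L_i\ge1/2\text{ for all }i<j\}$. The first bound follows from (A.1) with $\tau=d$. The second follows by stopping when $L$ first falls below $1/2$. The bound on $\mathbb Eh_j$ then follows from $h_j\le2$.

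(ii) Let $\tau$ be the first $j\in\{0,\dots,d-1\}$ at which $L_j>2$ or $A_{j+1}$ fails, with $\tau=d$ if there is none. By (A.1),
$$\mathbb E(L_\tau-1)^2\le2-2\mathbb EL_\tau\le2\eta.$$
Thus $Q(\tau<d)\le3\eta$, and Cauchy–Schwarz gives $\mathbb E[L_\tau1_{\tau<d}]\le(3+\sqrt6)\eta$. Therefore
$$H^2(P,Q)\le2-2\mathbb EL_\tau+2\mathbb E[L_\tau1_{\tau<d}]\le13\eta.\qquad□$$

### A.3 Proof of Lemma 2.4

Let $\epsilon=H(\mathcal L(\boldsymbol T),P'\otimes P'')$. We may assume that $\epsilon$ is below a universal constant. Let $Q^{(m)}$ be the law of any $m$ coordinates of $\boldsymbol T$. Then $H(Q^{(d)},Q^{(d-k)}\otimes Q^{(k)})\le3\epsilon$, and marginalizing gives
$$H(Q^{(m+l)},Q^{(m)}\otimes Q^{(l)})\le3\epsilon\qquad(m\le d-k,\ l\le k).$$
So $Q^{(d)}$ is within $6\epsilon$ of $Q^{(k)}\otimes Q^{(k)}$ when $d$ is even, and of $Q^{(k)}\otimes Q^{(1)}\otimes Q^{(k)}$ when $d$ is odd. It therefore suffices to show that $Q^{(k)}$ is within $C\epsilon$ of some $N_k(\mathbf 0,\sigma^2\mathbf I_k)$.

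Since $k<d$, the law $Q^{(k)}$ has a radial density $\psi^2$ with $\psi\ge0$. Let $\Pi$ be the orthogonal projection of $L^2$ onto radial functions, in any dimension. The absolutely continuous part of $Q^{(2k)}$ is radial, so
$$\|(1-\Pi)(\psi\otimes\psi)\|\le3\epsilon.\tag{A.2}$$

By block Givens elimination, an orthogonal map of $(\mathbb R^k)^N$ is a product of at most $\binom N2$ orthogonal maps, each acting on two blocks. Each of these moves $\psi^{\otimes N}$ by at most $6\epsilon$. Averaging over the orthogonal group gives
$$\|(1-\Pi)\psi^{\otimes N}\|\le3N^2\epsilon.\tag{A.3}$$

**Step 1: a Gaussian with large overlap.** For $\beta>0$ and $t\in\mathbb R$, define the unit vector
$$\gamma_{\beta,t}(\boldsymbol x)=(\beta/\pi)^{D/4}e^{-(\beta+it)|\boldsymbol x|^2/2}\in L^2(\mathbb R^D).$$
For $D>2$ we have the coherent-state identity (Perelomov, 1986)
$$\int_0^\infty\!\!\int_{\mathbb R}|\langle\gamma_{\beta,t},F\rangle|^2\,\frac{dt\,d\beta}{4\pi\beta^2}=\frac{\|\Pi F\|^2}{D/2-1}.$$
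To verify it, write $\Pi F(\boldsymbol x)=u(|\boldsymbol x|^2)$ and $\omega=\pi^{D/2}/\Gamma(D/2)$. By Plancherel's theorem,
$$\int_{\mathbb R}|\langle\gamma_{\beta,t},F\rangle|^2dt=4\pi\omega^2(\beta/\pi)^{D/2}\int_0^\infty|u(w)|^2w^{D-2}e^{-\beta w}dw.$$
The remaining integral over $\beta$ is a gamma integral.

Put $A(\beta,t)=\langle\gamma_{\beta,t},\psi\rangle$ in dimension $k$. For $F=\psi^{\otimes N}$, the integrand in the identity is $|A|^{2N}$. Taking the ratio of the cases $N=22$ and $N=21$, and using (A.3), we get
$$\sup|A|^2\ge\frac{21k-2}{22k-2}(1-C\epsilon^2)\ge0.9.$$
We have $|A(\beta,t)|\le A(\beta,0)$, and $A(\beta,0)\to0$ as $\beta\to0$ or $\infty$. So the supremum is attained at some $\gamma=\gamma_{\beta,0}$.

**Step 2: expansion around $\gamma$.** Unless $\psi=\gamma$, write $\psi=a\gamma+\delta u$, where $u\perp\gamma$ is a radial unit vector, $a^2+\delta^2=1$, and $0<\delta\le\sqrt{0.1}$. Write $u=v(\beta|\boldsymbol x|^2)\gamma$. Under the density $\gamma^2$, the variable $\beta|\boldsymbol x|^2$ is Gamma$(k/2)$. The function $v$ is orthogonal to constants for this law, and stationarity in $\beta$ makes it orthogonal to linear functions as well.

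Let $W,W'$ be independent Gamma$(k/2)$ variables. The self-adjoint operator
$$v\mapsto\mathbb E\big[\,\mathbb E\{v(W)\mid W+W'\}\mid W\big]$$
sends $w^n$ to $\lambda_nw^n$ plus lower-order terms, where $\lambda_n=\prod_{i=0}^{n-1}(k/2+i)/(k+i)$. Its eigenfunctions are therefore the Laguerre polynomials, which form a complete system. Hence
$$\|\Pi(u\otimes\gamma)\|^2\le\lambda_2=\frac{k+2}{4(k+1)}\le\frac38.$$
It follows that $\|(1-\Pi)(u\otimes\gamma+\gamma\otimes u)\|^2\ge2-4\lambda_2\ge1/2$. Now (A.2) gives
$$3\epsilon\ge a\delta/\sqrt2-\delta^2\ge\delta/3.$$
Thus $\|\psi-\gamma\|\le\sqrt2\,\delta\le C\epsilon$. □

### A.4 Proof of Lemma 3.5

Take the center of symmetry to be zero, and use a symmetric dominating measure. Write $\check u(x)=u(-x)$. Let $a,a'$ be the square roots of the densities of $p,p'$, and put $\delta=H(p,q)+H(p',q')$. The symmetry of $q$ and $q'$ gives
$$\|a-\check a\|+\|a'-\check a'\|\le2\delta.$$

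Put $w=a+a'$ and $r=\tanh\{\frac14\log(dp'/dp)\}$. Then $r$ is monotone, $|r|\le1$, and $rw=a'-a$. Moreover $\int rw^2=0$ and $|r(x)-r(0)|\le|r(x)-r(-x)|$. Hence
$$H(p,p')=\|rw\|\le\|(r-r(0))w\|\le\|(r-\check r)w\|\le\|rw-\check r\check w\|+\|\check w-w\|\le4\delta.$$
The triangle inequality finishes the proof. □

### A.5 Proof of Lemma 3.6

We first fix notation for Sections A.5–A.7. By the Cholesky factorization, $Q$ is the law of a vector $\boldsymbol Z$ with $Z_1=T_1$ and
$$Z_j=a_jM_j+b_jT_j,\qquad M_j=\boldsymbol u_j^T\boldsymbol T_{<j}\qquad(j\ge2),$$
where $|\boldsymbol u_j|=1$, $b_j>0$ and $a_j^2+b_j^2=1$. Conditioning on $\boldsymbol Z_{<j}$ is the same as conditioning on $\boldsymbol T_{<j}$. The law of $T_j$ given $\boldsymbol T_{<j}$ is symmetric about zero and depends only on $W_j=|\boldsymbol T_{<j}|$. We denote it by $Q_{j,W_j}$.

Let $F_j$ be the $j$th marginal distribution function of $P$, and put $f_j=\Phi^{-1}\circ F_j$. This is a continuous nondecreasing map into $[-\infty,\infty]$. Under $P$, the conditional law of the $j$th coordinate given the earlier ones is $P_{j,\mu}$, where
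$$P_{j,\mu}((-\infty,x])=\Phi\{(f_j(x)-\mu)/v_j\}.$$
Here $v_j>0$ is a constant and $\mu=\mu_j(\boldsymbol z_{<j})$ is real. We set $\mu_j=0$ where some earlier $f_i(z_i)$ is infinite. The log likelihood ratio of two laws $P_{j,\mu}$ is affine in $f_j$, so it is monotone.

Let $h_j$ and $A_j$ be given by Lemma 2.3(i). Let $Q_{j,w,m}$ be the image of $Q_{j,w}$ under $t\mapsto a_jm+b_jt$, and define
$$D_j(w,m)=\inf_{\mu\in\mathbb R}H^2(Q_{j,w,m},P_{j,\mu}).$$
By continuity the infimum can be taken over rational $\mu$, so $D_j$ is measurable. Clearly $D_j(W_j,M_j)\le h_j$. For all $w,w',m$, Lemma 3.5 gives
$$H^2(Q_{j,w},Q_{j,w'})\le50\{D_j(w,m)+D_j(w',m)\}.\tag{A.4}$$

We now prove the lemma. The pair $(S,T_1)$ has the law of $(W_3,M_3)$, so $\mathbb ED_3(S,T_1)\le10\epsilon^2$. Let $S'$ be a conditionally independent copy of $S$ given $T_1$. By convexity and (A.4),
$$\mathbb EH^2\big(Q_{3,S},\mathcal L(T_3\mid T_1)\big)\le\mathbb EH^2(Q_{3,S},Q_{3,S'})\le C\epsilon^2.\tag{A.5}$$

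The left side of (A.5) is the expected squared distance from $\mathcal L(T_2,T_3\mid T_1)$ to the product of its marginals. This conditional law is spherical in $\mathbb R^2$, so Lemma 2.4 applies to it. Choose a rational $\sigma(T_1)$, measurably, that attains the infimum in that lemma to within $\epsilon$. Then
$$\mathbb EH^2\big(\mathcal L(T_2\mid T_1),N(0,\sigma(T_1)^2)\big)\le C\epsilon^2.$$
Since $\mathcal L(T_2\mid T_1)=\mathcal L(T_3\mid T_1)$ and $Q_{3,S}=\mathcal L(T_3\mid S)$, this and (A.5) handle the first three laws.

Finally, choose a rational $\bar\sigma(S)$ that minimizes $H(Q_{3,S},N(0,\bar\sigma^2))$ to within $\epsilon$. Up to $\epsilon$, it does at least as well as $\sigma(T_1)$. The triangle inequality gives the remaining bounds. □

### A.6 Proof of Lemma 3.7

Suppose the lemma is false. Then there is a sequence of instances of (3.2), with radii $r$ and with $K\to\infty$, such that
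$$\mathbb P(r<S\le Kr)+\epsilon^2=o(\alpha),\qquad\alpha:=\min\{\mathbb P(S\le r),\mathbb P(S>Kr)\}.$$
We suppress the index of the sequence and write $F=F_2$ and $f=f_2$. Let $E$ be either $(0,r]$ or $(Kr,\infty)$.

**Claim.** Every subsequence has a further subsequence along which there are $s\in E$ and $\lambda>0$ with $s/\lambda\to s_*\in(0,\infty)$ and
$$F(\lambda x)\to\Phi(x)\quad\text{for almost every }x\in(0,s_*/2).$$

The claim yields a contradiction. Apply it to both choices of $E$. This gives scales $\lambda_{\rm in}$ and $\lambda_{\rm out}$ with $\lambda_{\rm out}/\lambda_{\rm in}\to\infty$. Choose $0<x'<x$ with $F(\lambda_{\rm in}x)\to\Phi(x)$ and $F(\lambda_{\rm out}x')\to\Phi(x')$. Eventually $\lambda_{\rm out}x'>\lambda_{\rm in}x$, which contradicts the monotonicity of $F$.

To prove the claim, put $\mathbb P_E=\mathbb P(\,\cdot\mid S\in E)$. Since $\epsilon^2=o(\alpha)$, any nonnegative variable with mean $O(\epsilon^2)$ under $\mathbb P$ has mean $o(1)$ under $\mathbb P_E$.

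**Step 1: $\log\{S/\bar\sigma(S)\}$ is tight under $\mathbb P_E$.** By Lemma 3.6, $T_3/\bar\sigma(S)$ converges in law to $N(0,1)$ under $\mathbb P_E$. So it suffices to show that $\log|T_3/S|$ is tight.

Let $R=(S^2+T_3^2)^{1/2}$. The ratio $S/R$ is independent of $R$ and has the increasing density $x/\sqrt{1-x^2}$ on $(0,1)$. We define an event $B$, determined by $R$, as follows.

- If $E=(0,r]$, let $B=\{R\le2r\}$. The increasing density gives $\mathbb P(S\in E,B^c)\le\mathbb P(r<S\le2r)=o(\alpha)$. Also $\mathbb P(B)\le\mathbb P(S\le2r)$.
- If $E=(Kr,\infty)$, let $B=\{R>Kr\}$. Then $B$ contains $\{S\in E\}$, and $\mathbb P(B)\le2\mathbb P(S>r)$.

In both cases $\mathbb P(B)\le4\mathbb P(S\in E)$ eventually. Since $T_3/S$ is independent of $B$,
$$\mathbb P_E\big(\big|\log|T_3/S|\big|>t\big)\le o(1)+4\,\mathbb P\big(\big|\log|T_3/S|\big|>t\big).$$
The law of $T_3/S$ under $\mathbb P$ is the same in every instance, so tightness follows.

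**Step 2: six approximate identities.** Write $X=Z_2=aT_1+bT_2$, where $b=b_2$ and $a^2+b^2=1$. Since $d\ge3$, the pair $(T_1,T_2)$ has a radial density, which we write as $q_2(S)$. The variables $T_1$ and $X$ share the density
$$q_1(x)=\mathbb E[1_{R>|x|}/(2R)],$$
which is nonincreasing on $(0,\infty)$. Let $f'$ be the almost-everywhere derivative of $f$, set to zero where $f$ is infinite. Put
$$\kappa=v_2/b,\qquad N=\{f(X)-\mu_2(T_1)\}/v_2,\qquad V=T_2/\sigma(T_1).$$
Let $\eta$ be the measure $(\sqrt{dF}-\sqrt{q_1\,dx})^2$ on $\mathbb R$. Its total mass is at most $\epsilon^2$. The following limits hold in $\mathbb P_E$-probability:

$$\begin{aligned}
&\text{(a)}\ \ \frac{\sigma(T_1)}{\bar\sigma(S)}\to1,
&&\text{(b)}\ \ \frac{q_1(T_1)\phi(V)}{\sigma(T_1)q_2(S)}\to1,\\[4pt]
&\text{(c)}\ \ \frac{q_1(T_1)\phi(N)f'(X)}{\kappa\,q_2(S)}\to1,
&&\text{(d)}\ \ \frac{\phi(f(X))f'(X)}{q_1(X)}\to1,\\[4pt]
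&\text{(e)}\ \ \Phi(N)-\Phi(V)\to0,
&&\text{(f)}\ \ \frac{\eta([|X|,2|X|])}{|X|\,q_1(X)}\to0.
\end{aligned}$$

Limits (a) and (b) follow from Lemma 3.6 and (2.1). The ratios in (c) and (d) are the likelihood ratios of $P$ to $Q$ for the conditional law of the second coordinate and for its marginal law. So (2.1) applies to them, with $\mathbb Eh_2\le10\epsilon^2$ in case (c).

The difference in (e) is a difference of two distribution functions at $X$. It is bounded in absolute value by $\sqrt{h_2}+H(\mathcal L(T_2\mid T_1),N(0,\sigma(T_1)^2))$. Finally, the ratio in (f) has mean
$$2\int_0^\infty\eta([x,2x])\,\frac{dx}x\le2\epsilon^2\log2.$$

**Step 3: restriction to one circle.** All six quantities are functions of $(T_1,T_2)$. Add their absolute deviations from their limits, and truncate the sum at one. The result has $\mathbb P_E$-mean $o(1)$. By Markov's inequality and Step 1, we can therefore choose $s\in E$, with $0<q_2(s)<\infty$, such that along a subsequence:

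- the limits (a)–(f) hold in probability for the uniform law on the circle $S=s$;
- with $\lambda=\bar\sigma(s)$, we have $s/\lambda\to s_*\in(0,\infty)$.

The six quantities are unchanged when all coordinates are divided by $\lambda$. So we may assume that $\lambda=1$.

On the circle, $T_2$ is bounded. Thus (a) and (e) give $V-T_2\to0$ and $N-T_2\to0$. Put $m=2\pi q_2(s)e^{s^2/2}$, so that $q_2(s)=m\phi(T_1)\phi(T_2)$ on the circle. Then (b), (c) and (d) give, in turn,
$$\frac{q_1(T_1)}{m\phi(T_1)}\to1,\qquad\frac{f'(X)}\kappa\to1,\qquad\frac{\kappa\,\phi(f(X))}{q_1(X)}\to1.$$

On the circle, both $T_1$ and $X$ have the arcsine law on $[-s,s]$, whose density is at least $1/(\pi s)$. Passing to a further subsequence, we get, for almost every $x\in(0,s_*)$,
$$\frac{q_1(x)}m\to\phi(x),\qquad\frac{\kappa\,\phi(f(x))}m\to\phi(x),\qquad\frac{\eta([x,2x])}m\to0.\tag{A.6}$$

The first two limits are locally uniform on $(0,s_*)$. For the first, this is because $q_1$ is monotone. For the second, $\phi\circ f$ is unimodal and the limit is strictly decreasing. So $\phi\circ f$ is eventually nonincreasing to the right of any fixed positive point, and the same reasoning applies.

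**Step 4: identification of $f$.** Fix $x_0\in(0,s_*/2)$ at which (A.6) holds, and let $J=[x_0,2x_0]$. By Cauchy–Schwarz,
$$\int_J|dF-q_1\,dx|\le\eta(J)+2\Big\{\eta(J)\int_Jq_1\,dx\Big\}^{1/2}=o(m).$$
By (A.6), $f$ is eventually finite on $J$. It is continuous, so $df=dF/\phi(f)$ there. Hence, for fixed $x<y$ in $J$,
$$f(y)-f(x)=\kappa(y-x)(1+o(1)).\tag{A.7}$$

Taking the ratio of the second limit in (A.6) at $x$ and $y$ gives $f(y)^2-f(x)^2\to y^2-x^2$. Dividing by (A.7) gives
$$\kappa\{f(x)+f(y)\}\to x+y.$$
Applied to the three pairs among any three distinct points, this shows that $\kappa f(x)\to x$ for each $x\in J$. Multiplying (A.7) by $\kappa$ now gives $\kappa^2\to1$. Thus $f(x_0)\to x_0$, that is, $F(x_0)\to\Phi(x_0)$. This proves the claim. □

### A.7 Proof of Theorem 3.1

By Lemma 2.2 we may take $Q=EC_d(\mathbf 0,\boldsymbol\Sigma,\xi)$. The upper bound then follows from (3.1). For the lower bound, we assume (3.2) and prove that $\Delta_d(\xi)\le C\epsilon$.

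**Step 1: shells of bounded width.** The law of $S$ is continuous. Choose increasing positive numbers $r_l$, $l\in\mathbb Z$, with
$$\mathbb P(S>r_l)=\mathbb P(S\le r_{-l})=2^{-l-1}\qquad(l\ge0).$$
For $l\ge1$, define the shells $I_l=(r_{l-1},r_l]$ and $I_{-l}=(r_{-l},r_{-l+1}]$. The shell $I_l$ has mass $p_l=2^{-|l|-1}$, and there is at least this much mass on each side of it. The shells $I_{-1}$ and $I_1$ are adjacent.

With $K$ from Lemma 3.7, define the universal constants
$$\Lambda=K^{2K+1},\qquad\theta=1/(8\Lambda^2),\qquad C_1=\max(2K,8/\theta).$$
Let $l_*$ be the largest $l\ge1$ with $p_l\ge C_1\epsilon^2$. If there is none, then $\epsilon$ is bounded below and the theorem is trivial. From now on we use only the shells with $1\le|l|\le l_*$. Their union $I$ satisfies
$$\mathbb P(S\notin I)=2p_{l_*}\le4C_1\epsilon^2.\tag{A.8}$$

By Lemma 3.7, each interval $(r,Kr]\subset I_l$ has mass at least $p_l/K-\epsilon^2\ge p_l/(2K)$. So $I_l$ contains at most $2K$ disjoint intervals of this form. The ratio of its endpoints is therefore at most $\Lambda$.

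**Step 2: comparison at nearby radii.** Fix $j\ge3$. Let $S_j$ be the length of the projection of $\boldsymbol T_{<j}$ onto a fixed plane containing $\boldsymbol u_j$. Then $(W_j,S_j)$ has the law of $(W_j,S)$. Given $(W_j,S_j)=(w,s)$, the variable $M_j$ has the arcsine law on $[-s,s]$. Define
$$e(w,s)=\mathbb E[h_j1_{A_j}\mid W_j=w,S_j=s].$$
Call the pair $(w,s)$ *good* if $\mathbb P(A_j^c\mid W_j=w,S_j=s)\le\theta$.

For a good pair, Markov's inequality shows that $D_j(w,M_j)>e(w,s)/\theta$ with conditional probability at most $2\theta$. Hence the exceptional set
$$\{m\in[-s,s]:D_j(w,m)>e(w,s)/\theta\}$$
has Lebesgue measure at most $2\pi\theta s$.

Take two good pairs $(w,s)$ and $(w',s')$, with $s\le s'$ in the same shell or in adjacent shells. Then $s'\le\Lambda^2s$, so their exceptional sets have total measure at most $4\pi\theta\Lambda^2s<2s$. Some $m\in[-s,s]$ lies in neither set. Applying (A.4) at this $m$ gives
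$$H^2(Q_{j,w},Q_{j,w'})\le C\{e(w,s)+e(w',s')\}.\tag{A.9}$$

**Step 3: chaining the shells.** The pair $(W_j,S_j)$ fails to be good with probability at most $4\epsilon^2/\theta\le p_{l_*}/2$. So good pairs carry at least half the mass of each shell. Put $e_l=\mathbb E[e(W_j,S_j)1_{S_j\in I_l}]$. We can choose a good pair $(w_l,s_l)$ with $s_l\in I_l$ and $e(w_l,s_l)\le2e_l/p_l$.

Define the nonrandom law $\bar Q_j=Q_{j,w_1}$. For a good pair $(w,s)$ with $s\in I_l$, repeated use of (A.9) gives
$$H(Q_{j,w},\bar Q_j)\le C\Big\{\sqrt{e(w,s)}+\sum_{1\le|i|\le|l|}\sqrt{e_i/p_i}\Big\}.$$
By Young's convolution inequality,
$$\sum_lp_l\Big(\sum_{1\le|i|\le|l|}\sqrt{e_i/p_i}\Big)^2=\sum_l\Big(\sum_{1\le|i|\le|l|}2^{-(|l|-|i|)/2}\sqrt{e_i}\Big)^2\le C\sum_ie_i.$$
Let $U_j$ be the event that $(W_j,S_j)$ is good and $S_j\in I$. We have shown that
$$\mathbb E\big[H^2(Q_{j,W_j},\bar Q_j)1_{U_j}\big]\le C\,\mathbb E[h_j1_{A_j}].\tag{A.10}$$

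**Step 4: all coordinates together.** Define the predictable event
$$B_j=\big\{\mathbb P\big(A_j^c\cup\{S\notin I\}\mid W_j\big)\le\theta/4\big\}.$$
On $B_j$, and conditionally on $W_j$, the pair $(W_j,S_j)$ fails to be good with probability at most $1/4$, and $S_j\notin I$ with probability at most $1/4$. Thus $\mathbb P(U_j\mid W_j)\ge1/2$ on $B_j$. By (A.10) and Lemma 2.3(i),
$$\sum_{j\ge3}\mathbb E\big[H^2(Q_{j,W_j},\bar Q_j)1_{B_j}\big]\le C\sum_j\mathbb E[h_j1_{A_j}]\le C\epsilon^2.\tag{A.11}$$

The $\sigma$-fields $\mathcal T_j=\sigma(W_j,T_j,\dots,T_d)$ decrease in $j$, because $W_{j+1}^2=W_j^2+T_j^2$. Given $\mathcal T_j$, the vector $\boldsymbol T_{<j}$ is uniform on the sphere of radius $W_j$. So conditioning on $W_j$ in the definition of $B_j$ may be replaced by conditioning on $\mathcal T_j$.

Put $B=\bigcup_iA_i^c\cup\{S\notin I\}$. Then $B_j^c\subset\{\mathbb P(B\mid\mathcal T_j)>\theta/4\}$ up to a null set. Doob's maximal inequality for this reverse martingale, together with (A.8) and Lemma 2.3(i), gives
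$$\mathbb P\Big(\bigcup_{j\ge3}B_j^c\Big)\le\frac4\theta\,\mathbb P(B)\le C\epsilon^2.\tag{A.12}$$

Take $B_1$ and $B_2$ to be the whole space. By (A.11), (A.12) and Lemma 2.3(ii),
$$H\big(\mathcal L(\boldsymbol T),\ \mathcal L(T_1,T_2)\otimes\bar Q_3\otimes\dots\otimes\bar Q_d\big)\le C\epsilon.$$
Since $d-\lfloor d/2\rfloor\ge2$, the second law has the product form required in Lemma 2.4. That lemma and (3.1) give $\Delta_d(\xi)\le C\epsilon$. □

### A.8 Proof of Corollary 3.3

The left inequality holds because $\mathsf N_d$ is contained in both families. For the right inequality, let $Q\in\mathsf{EC}_d$ have generating variable $\xi$. Standardizing its coordinates shows that $Q$ is transelliptical with the same $\xi$. By (3.1) and Theorem 3.1,
$$H(P,\mathsf N_d)\le H(P,Q)+\Delta_d(\xi)\le H(P,Q)+C\{H(Q,P)+H(P,\mathsf{NPN}_d)\}.$$
Take the infimum over $Q$. □

### A.9 Proof of Corollary 3.4

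Here $\xi^2=\nu\chi_d^2/\chi_\nu^2$, with independent chi-square variables. By Theorem 3.1 it suffices to bound $\Delta_d(\xi)$.

For the lower bound, let $\psi_m$ be the modulus of the characteristic function of $\log\chi_m^2$ at the point $\sqrt d$. The product formula for the gamma function gives
$$\psi_m^{-2}=\prod_{i\ge0}\Big(1+\frac d{(m/2+i)^2}\Big).$$
Hence $\psi_d\ge e^{-2}$ and $\psi_\nu^{-2}\ge1+2d/\nu$. At the same point, the characteristic functions of $\log\xi^2$ and $\log(\sigma^2\chi_d^2)$ have moduli $\psi_d\psi_\nu$ and $\psi_d$. Characteristic functions differ by at most $2H$, so
$$2\Delta_d(\xi)\ge e^{-2}\{1-(1+2d/\nu)^{-1/2}\}\ge c\min(1,d/\nu).$$

For the upper bound we may assume that $\nu\ge10d$. The log ratio of the spherical $t_\nu$ density to the standard normal density has gradient $\boldsymbol x(|\boldsymbol x|^2-d)/(\nu+|\boldsymbol x|^2)$. Since $H^2$ is at most the Kullback–Leibler divergence, the Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
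$$\Delta_d(\xi)^2\le\frac{\mathbb E[\xi^2(\xi^2-d)^2]}{2\nu^2}.$$
For $k\le3$ we have $\mathbb E\xi^{2k}=\prod_{i=0}^{k-1}\nu(d+2i)/(\nu-2i-2)$. So the numerator equals $2d^2+8d+O(d^3/\nu)$, which is at most $Cd^2$. □

### A.10 Proof of Theorem 4.1

Let $W,N_2,\dots,N_d$ be standard normal and let $U$ be uniform on $(0,1)$, all independent. Let $h$ be the continuous increasing function with $h(W)\sim t_\nu$, and let $\zeta$ be the quantile function of $\chi^2_{\nu+1}$. Put
$$\Psi(w,u)=\big[(\nu+h(w)^2)/\zeta(u)\big]^{1/2}.$$
By the formula for the conditional laws of the multivariate $t$, the vector
$$\boldsymbol T=\big(h(W),\Psi(W,U)N_2,\dots,\Psi(W,U)N_d\big)^T$$
has the spherical $t_\nu$ law.

For an integer $n\ge1$ and $\delta>0$, define
$$g(w)=h(\lfloor nw\rfloor/n)+\delta\int_0^w\Psi(v,\{nv\})\,dv,$$
where $\{\cdot\}$ denotes the fractional part. The integral is finite because $\mathbb E\chi_{\nu+1}^{-1}<\infty$, and $g$ is strictly increasing. For $\tau>0$, put
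$$X_1=g(W),\qquad X_j=g(W+\tau N_j)\quad(j\ge2).$$
The law of $\boldsymbol X$ is nonparanormal. Consider its image under the invertible linear map
$$\mathbf B\boldsymbol X=\Big(X_1,\frac{X_2-X_1}{\tau\delta},\dots,\frac{X_d-X_1}{\tau\delta}\Big)^T.$$

Let $\tau\to0$ and then $\delta\to0$. Since $g$ is differentiable off the grid $\mathbb Z/n$, the vector $\mathbf B\boldsymbol X$ converges almost surely to
$$\big(h(\lfloor nW\rfloor/n),\Psi(W,\{nW\})N_2,\dots,\Psi(W,\{nW\})N_d\big)^T.$$
As $n\to\infty$, the pair $(W,\{nW\})$ converges in law to $(W,U)$, so this vector converges in law to $\boldsymbol T$. Along a diagonal sequence, therefore, $\mathbf B_n\boldsymbol X_n$ converges in law to $\boldsymbol T$.

Weak convergence to a law with a density is uniform over convex Borel sets (Ranga Rao, 1962). Take $P_n=\mathcal L(\boldsymbol X_n)$ and $Q_n=\mathcal L(\mathbf B_n^{-1}\boldsymbol T)$. Affine invariance gives $\rho_{\rm cvx}(P_n,Q_n)\to0$. The first marginal of every $Q_n$ is $t_\nu$, whose Kolmogorov distance from the family of normal laws is positive. This gives the second assertion. □

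### A.11 Proof of Theorem 4.2

Generate $\boldsymbol Z\sim Q_\lambda$ together with its mixture label. Consider the event that either the first component is chosen and all $|Z_j|\le\lambda$, or the second is chosen and all $|Z_j|>\lambda$. By a union bound, this event fails with probability at most $d/\lambda$. Let $P_\lambda$ be the conditional law of $\boldsymbol Z$ given the event. Since $H^2$ is at most twice the total variation distance, $H^2(Q_\lambda,P_\lambda)\le2d/\lambda$.

Put $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$. Let $v(x)=1$ for $|x|\le\lambda$ and $v(x)=\lambda^2$ otherwise. Because $G$ is connected, the values $v(x_j)$ all agree exactly when they agree across every edge. So the density of $P_\lambda$ is proportional to
$$\prod_j\frac1{v(x_j)}\exp\Big(-\frac{\boldsymbol\Theta_{jj}x_j^2}{2v(x_j)^2}\Big)\prod_{\{j,k\}\in E(G)}1\{v(x_j)=v(x_k)\}\exp\Big(-\frac{\boldsymbol\Theta_{jk}x_jx_k}{v(x_j)v(x_k)}\Big).$$
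A density that factorizes over the edges of $G$ has the global Markov property (Lauritzen, 1996, Proposition 3.8).

The generating variable $\xi$ of $Q_\lambda$ is the equal mixture of $\chi_d$ and $\lambda^2\chi_d$. Since $\mathbb E(\chi_d^2/d)=1$ and $\mathbb E(d/\chi_d^2)\le3$, Markov's inequality gives the following bounds.

- If $\sigma\le\lambda$, the interval $(\lambda^{3/2}\sqrt d,\infty)$ has probability at most $1/\lambda$ under $\sigma\chi_d$, and at least $(1-3/\lambda)/2$ under $\xi$.
- If $\sigma>\lambda$, the interval $(0,\lambda^{1/2}\sqrt d\,]$ has probability at most $3/\lambda$ under $\sigma\chi_d$, and at least $(1-1/\lambda)/2$ under $\xi$.

Hence $\Delta_d(\xi)\ge1/4$ for $\lambda\ge16$, and Theorem 3.1 completes the proof. □
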